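\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sT}{\mathscr T}\newcommand{\sX}{\mathscr X}\newcommand{\sE}{\mathscr E}
\newcommand{\sA}{\mathscr A}\newcommand{\sB}{\mathscr B}\newcommand{\sG}{\mathscr G}
\newcommand{\sR}{\mathscr R}\newcommand{\sS}{\mathscr S}
\newcommand{\Mat}{\mathsf{Mat}}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Spectral Learning for Odeco Tensors below $d^{p/4}$:\\ Thresholds, Rates, and Algorithms for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an orthogonally decomposable (odeco) tensor of order $p\ge3$ and dimension $d$ from a noisy observation. Existing guarantees for efficient algorithms require singular values of order at least $d^{p/4}$. We show that, under Gaussian noise, the $j$th largest singular value $\lambda_j$ need only be of order $(d-j+1)^{p/4}$. In particular, components much weaker than the spectral norm of the noise can be found in polynomial time. The $j$th component is estimated with squared error of order $\sum_i\max(\lambda_i,\lambda_j)^{-2}$. For every spectrum, a minimax lower bound matches this rate and a low-degree lower bound matches the exponent of the threshold. For noise with only $4+\eps$ moments, we show that order $d^{p/4}$ suffices, with no logarithmic factor, incoherence condition or restriction on the rank.
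\end{abstract}

\section{Introduction.}

Many estimation problems with multi-way structure reduce to finding the components of a tensor. In independent component analysis, mixture models and topic models, a whitening step makes these components orthonormal \cite{AGHKT}. The resulting \emph{odeco} tensor often has full rank, so that its components form a basis. A standard model for studying the effect of noise on this task is
\begin{equation}\label{eq:model}
\sX=\sT+\sE,\qquad \sT=\sum_{i=1}^d\lambda_i\,u_i^{(1)}\circ\cdots\circ u_i^{(p)},\qquad \lambda_1\ge\dots\ge\lambda_d\ge0,
\end{equation}
where $p\ge3$ and each $U^{(q)}=[u_1^{(q)},\dots,u_d^{(q)}]$ is an orthogonal matrix. Tensors of rank $r<d$ are included by taking $\lambda_i=0$ for $i>r$.

Auddy and Yuan \cite{AY25} studied \eqref{eq:model} for iid errors with unit variance and eight moments. They obtain the error $\sqrt{d\log d}/\lambda_j$ by power iteration and deflation, and they identify initialization as the hard step. Their Theorem 5.1 supplies an initialization if
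\begin{equation}\label{eq:old}
\lambda_r\ge C\max\{d^{p/4},\,d^{(p-1)/4}\sqrt r\}\sqrt{\log d}.
\end{equation}
Their Theorem 5.2 needs only $\lambda_r\ge Cd^{p/4}\log d$, provided that $p\ge4$ and one factor matrix is incoherent.

The scale $d^{p/4}$ is the conjectured computational threshold for a single spike \cite{RM,HSS,ZX}, and recent algorithms for that problem operate at the same scale \cite{KX,DS}. For many spikes, the sum-of-squares method of \cite{MSS}, combined with \cite{HSS}, reaches it up to logarithms for symmetric third order tensors with equal weights. The initialization used in \cite{HZ,XH} requires eigengaps at this scale. To our knowledge, no earlier guarantee for a polynomial-time algorithm in \eqref{eq:model} goes below it by more than a constant factor. We show that the right threshold depends on the position of a component in the spectrum. Our results have three parts.

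\paragraph{Signal strength.} Once $j-1$ components are known, orthogonality confines the others to dimension $d-j+1$. Theorem~\ref{th:main} shows that this reduction can be exploited in full, although the stronger components must themselves be estimated. Under Gaussian noise, the leading $k$ components are recovered in polynomial time whenever
\[
\lambda_j\ge C(d-j+1)^{p/4}\qquad\text{for all } j\le k.
\]
Conversely, if one of these inequalities fails by a power of $d-j+1$, then low-degree polynomials fail on that component and on every later one (Theorem~\ref{th:lowdeg}).

\paragraph{Estimation error.} Strong components also sharpen the estimates of weak ones. Our estimator of the $j$th component has error of order $\varrho_j$, where
\begin{equation}\label{eq:rate}
\varrho_j^2=\sum_{i=1}^d\frac1{\max(\lambda_i,\lambda_j)^2}=\sum_{i<j}\frac1{\lambda_i^2}+\frac{d-j+1}{\lambda_j^2}.
\end{equation}
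This is never larger than the rate $\sqrt d/\lambda_j$ given by perturbation bounds \cite{AY23}, and it can tend to zero when that rate diverges. It cannot be improved for any spectrum and any $j<d$ (Theorem~\ref{th:minimax}).

\paragraph{Heavy tails.} The building block of our procedure does not need Gaussian errors. With $4+\eps$ moments it recovers every component with $\lambda_j\ge Cd^{p/4}$, with error $C\sqrt d/\lambda_j$ (Theorem~\ref{th:heavy}). This improves the signal requirements of both initialization theorems of \cite{AY25}, under weaker assumptions.

\medskip
Section~2 fixes notation and analyzes a deflation scheme whose errors do not accumulate. Section~3 constructs its starting points. Section~4 contains the main theorem, and Section~5 the lower bounds. Section~6 discusses limitations, and all proofs are in Section~7.

\section{Odeco Approximation.}\label{sec:approx}

\subsection{Preliminaries.}

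A tuple $x=(x^{(1)},\dots,x^{(p)})$ consists of one vector, or one matrix, for each mode. Its norm is the largest Euclidean or operator norm of its members. For a tuple of vectors, $\sA(x)$ is the contraction of the tensor $\sA$ with $x$ in all modes, and $\sA_q(x)$ is the contraction in all modes except $q$. We write $\|\sA\|$ for the spectral norm, $\Mat_q(\sA)$ for the mode-$q$ matricization, and $\|\sA\|_\star=\max_q\|\Mat_q(\sA)\|\ge\|\sA\|$.

The Kronecker, Khatri--Rao and entrywise products are $\otimes$, $\odot$ and $*$. For a tuple $A$ of matrices, $A^{(-q)}=\bigodot_{l\ne q}A^{(l)}$. Thus $\Mat_q(\sT)=U^{(q)}\Lambda U^{(-q)\top}$, where $\Lambda=\diag(\lambda_i)$. A subscript set selects columns. We use Schur's inequalities
\begin{equation}\label{eq:schur}
\|A*B\|\le\|A\|\|B\|,\qquad \|A\odot B\|\le\|A\|\max_i\|Be_i\|.
\end{equation}

A component $u_i$ is defined only up to sign changes in an even number of modes. We call these changes \emph{admissible}, and always compare estimates with components after making the best admissible change. The constants $C,c$ depend only on $p$ and on the moment bounds, and may vary between occurrences. Running times refer to real arithmetic with Gaussian sampling, with eigendecompositions and semidefinite programs of polynomial size counted as polynomial-time operations. A loop stops if one of its operations is undefined.

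\subsection{Power Iteration and Deflation.}

As in \cite{AY25}, put
\[
\eps_1=\max_{j,q}\|\sE_q(u_j)\|,\qquad \eps_2=\max_{j,\,a\ne b}\|\sE\times_{l\ne a,b}u_j^{(l)}\|,
\]
so that $\eps_1\le\eps_2\le\|\sE\|$. Algorithm~\ref{alg:defl} never subtracts an estimated component. It instead requires later iterates to be nearly orthogonal to that component. Constraints of this kind were used by Mu, Hsu and Goldfarb \cite{MHG}. We take their width inversely proportional to the singular value.

\begin{algorithm}[htb]
\caption{Power Iteration with Constrained Deflation}\label{alg:defl}
\textbf{Input:} $\sX$, a list $\mathcal L$ of tuples of unit vectors, and $\mu,\nu>0$.

Start with each $\mathcal K_q$ equal to the unit ball. Let $\Pi$ denote modewise Euclidean projection onto the current sets $\mathcal K_q$. Repeat at most $d$ times:
\begin{enumerate}
\item Let $x$ maximize $\sX(x)$ over $\Pi(\mathcal L)$, and set $\hat\lambda=\sX(x)$. Stop if $\hat\lambda<3\mu/2$.
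\item Repeat $\lceil\log_2(4\hat\lambda/\nu)\rceil$ times: set $\hat u^{(q)}=\sX_q(x)/\|\sX_q(x)\|$ for all $q$, then $x=\Pi\hat u$.
\item Output $\hat u$, and intersect each $\mathcal K_q$ with $\{v:\hat\lambda|\langle v,\hat u^{(q)}\rangle|\le12\nu\}$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:defl}
There are $c_0,C>0$ with the following property. Suppose that $\nu\ge\eps_1$, that $\mu\ge C\max(\nu,\|\sE\|)$, and that $\mathcal L$ contains a tuple within $c_0$ of each $u_j$ with $\lambda_j\ge\mu$. Then the outputs of Algorithm~\ref{alg:defl} can be labelled bijectively by a set $I$ with $\{j:\lambda_j\ge2\mu\}\subseteq I\subseteq\{j:\lambda_j\ge\mu\}$, so that for all $j\in I$ and all $q$,
\[
\|\hat u_j-u_j\|\le\frac{6\nu}{\lambda_j},\qquad
\Big\|\hat u_j^{(q)}-u_j^{(q)}-\frac{\sE_q(u_j)-\sE(u_j)u_j^{(q)}}{\lambda_j}\Big\|\le\frac{C\nu(\nu+\eps_2)}{\lambda_j^2}.
\]
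\end{proposition}

For $\nu\asymp\eps_1$, these are the orders obtained in Theorem 4.2 of \cite{AY25}. That theorem also requires $\lambda_r\ge C\eps_1r^{1/4}$ and further conditions on $\sE$, which are not needed here.

\section{Initialization.}\label{sec:init}

\subsection{General Errors.}

For modes $a\ne b$, let $A_k$, $k\le d^{p-2}$, be the $d\times d$ slices of $\sA$ with rows in mode $a$ and columns in mode $b$. Define
\[
S_a(\sA)=\Mat_a(\sA)\Mat_a(\sA)^\top-d^{p-1}I_d,\qquad
\Phi_{ab}(\sA)=\sum_kA_k\otimes A_k-d^{p-2}\operatorname{vec}(I_d)\operatorname{vec}(I_d)^\top .
\]
We measure the noise by
\[
\zeta(\sE)=\max_{a\ne b}\ \max\big\{\|\sE\|,\ \|\Mat_a(\sE)U^{(-a)}\|,\ \|S_a(\sE)\|^{1/2},\ \|\Phi_{ab}(\sE)\|^{1/2}\big\}.
\]
The matrix $\Phi_{ab}$ comes from Hopkins, Shi and Steurer \cite{HSS}. The idea of imposing spectral constraints before a Gaussian slicing is from \cite{MSS,SS}. We precede these steps by a regularized whitening of one mode, which removes the dependence on the condition number.

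\begin{algorithm}[htb]
\caption{Initialization by Whitening, Lifting and Slicing}\label{alg:init}
\textbf{Input:} $\sX$, $\mu>0$ and $\delta\in(0,1)$. For each mode $b$, choose $a\ne b$ and do the following.
\begin{enumerate}
\item Set $W=(S_a(\sX)+\mu^2I_d)^{-1/2}$ and $\Psi=(W\otimes W)\Phi_{ab}(\sX)$.
\item Minimize $\|Z-\Psi^\top\Psi\|$ over $d^2\times d^2$ matrices $Z$ whose columns, reshaped into $d\times d$ matrices $Z_l$, satisfy $\sum_lZ_lZ_l^\top\preceq I_d$ and $\sum_lZ_l^\top Z_l\preceq I_d$.
\item Draw $\lceil(2d)^C\log(2/\delta)\rceil$ standard Gaussian vectors $g$. For each, put the leading left singular vector of $Z(g)=\sum_lg_lZ_l$, with both signs, into $\mathcal L_b$.
\end{enumerate}
\textbf{Return} $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_p$.
\end{algorithm}

\begin{proposition}\label{pr:init}
If $\mu\ge C\zeta(\sE)$, then with probability at least $1-\delta$ the list returned by Algorithm~\ref{alg:init} contains a tuple within $c_0$ of every $u_j$ with $\lambda_j\ge\mu$.
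\end{proposition}

\subsection{Heavy-Tailed Errors.}

\paragraph{Assumption A.} The entries of $\sE$ are independent, with mean zero, variance one and $\alpha$th absolute moment at most $\kappa$, for some $\alpha>4$.

\medskip
Under this assumption $\zeta(\sE)$ is at most of order $d^{p/4}$, which leads to the next result.

\begin{theorem}\label{th:heavy}
Under Assumption A, run Algorithms~\ref{alg:init} and~\ref{alg:defl} with $\nu=C_1\sqrt d$, $\mu=C_2d^{p/4}$ and $\delta=d^{1-\alpha/4}/2$, for suitable constants $C_1,C_2$. With probability at least $1-d^{1-\alpha/4}$, the outputs can be labelled bijectively by a set $I\supseteq\{j:\lambda_j\ge2C_2d^{p/4}\}$, and
\[
\max_q\sin\angle(\hat u_j^{(q)},u_j^{(q)})\le C\sqrt d/\lambda_j\qquad\text{for all }j\in I.
\]
\end{theorem}

For $\alpha=8$ the probability is $1-d^{-1}$, as in \cite{AY25}. When $p=3$ and $r=d$, the signal requirement drops from $d\sqrt{\log d}$ in \eqref{eq:old} to $d^{3/4}$. No condition is placed on the components below the threshold. The rank one case under heavy tails was studied in \cite{AY22}.

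\section{Refinement for Weak Components.}\label{sec:main}

From now on $\sE$ has iid $N(0,1)$ entries. We find the components in batches of decreasing strength, and restrict the data to the orthogonal complement of each batch before looking for the next.

The difficulty is that this complement depends on the noise. On data-dependent subspaces, even one-dimensional ones, the noise can have norm of order $\sqrt d$. Searching a new independent copy of the data at each stage would avoid this, but splitting the data that many times raises the threshold by an unbounded factor. We therefore use one copy for all searches, and follow each search by noisy power steps that forget their starting point in total variation. These steps tolerate very noisy copies, which are cheap to produce. The same two principles appear in data privacy: noisy contractions hide their input \cite{FMTT}, and data that barely influence the output can be reused \cite{Dwork}.

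\subsection{Independent Copies.}

We use a standard Gaussian device. Suppose that $\sT$ is observed with noise variance $v$, and that $\sum_l1/v_l\le1/v$. Replicate each entry and add an independent Gaussian vector with covariance $\diag(v_l)-v\mathbf 1\mathbf 1^\top\succeq0$. This produces independent observations of $\sT$ with noise variances $v_l$, which we call copies.

Split $\sX$ into four copies $\sX^0,\dots,\sX^3$ of variance $4$. For $s\ge1$ set
\[
\tau_s=2^{1-s}\|\sX^0\|_{\rm F},\qquad \sigma_s=\tau_s^{1/300},\qquad L_s=\lceil4\log_2\tau_s\rceil .
\]
If $K$ is a large constant, then $\sum_{s:\tau_s\ge K}2pL_s/\sigma_s^2\le1/4$. We can thus split $\sX^2$ further, to obtain $pL_s$ copies of variance $\sigma_s^2/2$ for each such $s$. Given a tuple $A$ of matrices with $\Gamma=A^{(-q)\top}A^{(-q)}\preceq2I$, one unused copy lets us sample
\begin{equation}\label{eq:query}
\Mat_q(\sT)A^{(-q)}+\sigma_sG,
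\end{equation}
where $G$ is a standard Gaussian matrix independent of the past. To do so, contract the copy with $A^{(-q)}$ and add independent $N(0,\sigma_s^2(I-\Gamma/2))$ rows.

\subsection{Recovery of the Whole Spectrum.}

\begin{algorithm}[htb]
\caption{Odeco Approximation in Shrinking Dimension}\label{alg:main}
Set $P_1^{(q)}=I_d$, and let $m_s$ be the common rank of the projections $P_s^{(q)}$. For $s=1,2,\dots$, as long as $m_s\ge1$ and $\tau_s\ge Km_s^{p/4}$, execute stage $s$:
\begin{enumerate}
\item \emph{Search.} Restrict $\sX^1/2$ to the ranges of the $P_s^{(q)}$. Run Algorithms~\ref{alg:init} and~\ref{alg:defl} in dimension $m_s$ with $\mu=\tau_s/8$, $\nu=\tau_s^{2/3}$ and $\delta=\tau_s^{-2}$. Let the outputs be the columns of a tuple $A$.
\item \emph{Forget.} Repeat $L_s$ times: use \eqref{eq:query} to sample $Y^{(q)}=P_s^{(q)}(\Mat_q(\sT)A^{(-q)}+\sigma_sG)$ for every $q$, then replace each $A^{(q)}$ by $Y^{(q)}$ with its columns normalized.
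\item \emph{Remove.} Let $\hat\lambda_i$ be the norm of column $i$ of the last $Y^{(1)}$. Keep the columns with $\hat\lambda_i\ge3\tau_s/4$, and let $\hat U_s^{(q)}=[\hat u_i^{(q)}]$ be the polar factor of the kept part of $A^{(q)}$. Set $P_{s+1}^{(q)}=P_s^{(q)}-\hat U_s^{(q)}\hat U_s^{(q)\top}$.
\end{enumerate}
Finally, put $z_i^{(q)}=\sX^3_q(\hat u_i)/\hat\lambda_i$. In the order of the stages, for each $j$ kept at stage $s$, \textbf{return} the directions
\[
\tilde u_j^{(q)}\ \propto\ P_s^{(q)}z_j^{(q)}-\sum_{i\text{ kept before stage }s}\langle z_i^{(q)},\hat u_j^{(q)}\rangle\,\hat u_i^{(q)} .
\]
\end{algorithm}

The procedure is given in Algorithm~\ref{alg:main}. It does not use the rank or the singular values, and its running time is polynomial in $d$ and $\log(2+\tau_1)$. The final correction removes the extra noise introduced in step 2.

\begin{theorem}\label{th:main}
For every $p\ge3$ there are constants $K,C$ such that the following holds. Let $\sE$ have iid $N(0,1)$ entries, let $1\le k\le d$, and suppose that
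\begin{equation}\label{eq:profile}
\lambda_j\ge2K(d-j+1)^{p/4}\qquad\text{for all }j\le k.
\end{equation}
For any $h\ge0$, with probability at least $1-\lambda_k^{-3/2}-e^{-h^2-(d-k+1)}$, an initial segment of the outputs of Algorithm~\ref{alg:main} can be labelled bijectively by a set $J$ with $\{1,\dots,k\}\subseteq J\subseteq\{j:\lambda_j\ge\lambda_k/4\}$, and
\[
\max_q\sin\angle(\tilde u_j^{(q)},u_j^{(q)})\le C\Big(\varrho_j+\frac h{\lambda_j}\Big)\qquad\text{for all }j\le k.
\]
\end{theorem}

As an example, take $\lambda_j=2K(d-j+1)^{p/4}$ for all $j$. Then $\varrho_j\le K^{-1}(d-j+1)^{1/2-p/4}$. Every component with $d-j\to\infty$ is estimated consistently, however slowly its singular value grows. For $p=3$ and $d-j\asymp\sqrt d$, the singular value is of order $d^{3/8}$ and the error is $O(d^{-1/8})$. This singular value is below both $d^{3/4}$ and $\|\sE\|\asymp d^{1/2}$, so bounds of the form $C\|\sE\|/\lambda_j$ say nothing about it, even with unlimited computation.

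Condition \eqref{eq:profile} improves on $d^{p/4}$ by more than a constant only when $j=d-o(d)$. The next section indicates that no polynomial gain is available elsewhere in the spectrum.

\section{Lower Bounds.}\label{sec:lower}

Both results in this section hold for an arbitrary known spectrum and iid $N(0,1)$ errors.

\subsection{Statistical Limits.}

\begin{theorem}\label{th:minimax}
Let $j<d$ and $\lambda_j>0$. Every estimator $\hat u$ of $u_j^{(1)}$ satisfies
\[
\sup\ \EE\sin^2\angle(\hat u,u_j^{(1)})\ge c\min(1,\varrho_j^2),
\]
where the supremum is over orthogonal $U^{(1)}$ with $\|U^{(1)}-I_d\|\le1/4$, and $U^{(q)}=I_d$ for $q>1$.
\end{theorem}

In this neighborhood the labels of the components are unambiguous, so the bound is not an artifact of tied singular values.

\subsection{Computational Limits.}

We use the low-degree model of estimation of Schramm and Wein \cite{SW}. Bounds in this model are known for spikes with independent coordinates \cite{Wein,FS}. Here the components are dependent, and Theorem~\ref{th:main} shows that the dependence can be exploited.

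\begin{theorem}\label{th:lowdeg}
Let the $U^{(q)}$ be independent Haar orthogonal matrices. Put $m=d-k+1$, and let $D\ge1$ satisfy
\[
(D+1)^2\le m,\qquad \lambda_k\le\frac{m^{p/4}}{2(D+1)^{8p}}.
\]
For $I\subseteq\{k,\dots,d\}$ let $\sS_I=\sum_{i\in I}u_i^{(1)}\circ\dots\circ u_i^{(p)}$. Let the entries of $f(\sX)$ be polynomials of degree at most $D$, whose coefficients may depend on $u_1,\dots,u_{k-1}$. Then
\[
\EE\|f(\sX)-\sS_I\|_{\rm F}^2\ge(1-m^{1-p/2})|I|.
\]
\end{theorem}

The zero estimator has risk $|I|$. Thus, if $\lambda_k\le m^{p/4-\eps}$, polynomials of degree $m^{c\eps}$ do essentially no better than zero, even when all earlier components are revealed. Taking $I$ to be a class of equal singular values gives a target that does not depend on labels.

\section{Concluding Remarks.}

In the Gaussian model, the signal needed to find a component is governed by the dimension left by the stronger components, and the attainable error is given by \eqref{eq:rate}.

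Several limitations remain. Theorem~\ref{th:main} uses Gaussianity to create independent copies; under Assumption A we have proved only the threshold $Cd^{p/4}$. The noise variance is assumed known. The constant $K$ and the exponent of the running time are large, and we have not optimized them. Finally, Theorem~\ref{th:lowdeg} concerns a restricted class of algorithms. It is evidence of hardness only when $m$ exceeds a large power of $\log d$.

\section{Proofs}

The notation $O(t)$ stands for a vector or matrix of norm at most $Ct$. We freely use Gaussian concentration, the bound $\EE\|G\|\le\sqrt a+\sqrt b$ for a standard Gaussian $a\times b$ matrix, and the bound $\EE\|\sG\|\le C\sqrt m$ for a standard Gaussian tensor of dimension $m$. We also use \cite[Theorem 4.1.1]{Tropp}: a centered jointly Gaussian $a\times b$ matrix $Y$ with $\max(\|\EE YY^\top\|,\|\EE Y^\top Y\|)\le v$ satisfies
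\begin{equation}\label{eq:tropp}
\EE\|Y\|\le\sqrt{2v\log(a+b)},\qquad \PP(\|Y\|\ge t)\le(a+b)e^{-t^2/2v}.
\end{equation}

\subsection{Proof of the Result in Section~\ref{sec:approx}}

\begin{proof}[Proof of Proposition~\ref{pr:defl}]
Choose $c_0$ small, and then $C$ large. Suppose inductively that the outputs so far are labelled by $J$, with $\|\hat u_i-u_i\|\le6\nu/\lambda_i$ and $\hat\lambda_i/\lambda_i\in[1/2,2]$ for $i\in J$. By orthogonality, $\pm u_j^{(q)}\in\mathcal K_q$ for every $j\notin J$. Hence $\Pi$ does not increase the distance to such a $u_j$. Moreover,
\begin{equation}\label{eq:slab}
\lambda_i|\langle v,u_i^{(q)}\rangle|\le24\nu+6\nu=30\nu\qquad(v\in\mathcal K_q,\ i\in J).
\end{equation}

\emph{Selection.} Let $\sR$ be the sum of the terms of $\sT$ outside $J$, and let $\lambda_*=\|\sR\|$ be their largest weight. For feasible $x$, inequality \eqref{eq:slab} in mode 1 and Cauchy--Schwarz in modes 2 and 3 give
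\[
|\sX(x)-\sR(x)|\le30\nu+\|\sE\|\le c_0\mu .
\]
If $\lambda_*\ge\mu$, some $x\in\Pi(\mathcal L)$ has $\sR(x)\ge(1-pc_0)\lambda_*$. So the algorithm does not stop while $\lambda_*\ge2\mu$. If it does not stop, then $\lambda_*\ge1.4\mu$, and the selected $x$ has $\sR(x)\ge(1-\gamma)\lambda_*$, where $\gamma=(p+2)c_0$.

Cauchy--Schwarz now gives a $j\notin J$ with $\lambda_j|\langle x^{(1)},u_j^{(1)}\rangle|\ge(1-\gamma)\lambda_*$. Thus $\lambda_j\ge(1-\gamma)\lambda_*\ge\mu$ and $\hat\lambda/\lambda_j\in[1/2,2]$. Also $|\langle x^{(1)},u_i^{(1)}\rangle|\le\sqrt{2\gamma}$ for $i\ne j$, so these indices contribute at most $\sqrt{2\gamma}\lambda_*$ to $\sR(x)$. It follows that $\prod_q\langle x^{(q)},u_j^{(q)}\rangle\ge1-\gamma-\sqrt{2\gamma}$. After an admissible sign change, $\|x-u_j\|\le3\gamma^{1/4}$.

\emph{Iteration.} Let $x$ be feasible, with $\delta=\|x-u_j\|\le3\gamma^{1/4}$. Write
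\[
\sX_q(x)=\beta\lambda_ju_j^{(q)}+\sE_q(u_j)+w,\qquad \beta=\prod_{l\ne q}\langle x^{(l)},u_j^{(l)}\rangle\in[1-p\delta,1].
\]
The components in $J$ contribute at most $30\nu\delta$ to $\|w\|$, by \eqref{eq:slab}. The other components contribute at most $\lambda_*\delta^2$, and the noise at most $p\eps_2\delta+2^p\|\sE\|\delta^2$. Therefore
\begin{equation}\label{eq:rem}
\|w\|\le(30\nu+p\eps_2)\delta+3\lambda_j\delta^2\le\lambda_j\delta/6 .
\end{equation}
Since $\beta\ge4/5$, normalization gives $\|\hat u-u_j\|\le2.5\nu/\lambda_j+\delta/2$, and the same bound holds for $\Pi\hat u$. The error after $t$ steps is thus at most $5\nu/\lambda_j+2^{-t}$. Both the input and the output of the last step are within $6\nu/\lambda_j$ of $u_j$, which closes the induction.

In that last step, \eqref{eq:rem} gives $\|w\|\le C\nu(\nu+\eps_2)/\lambda_j$. The stated expansion follows from $(u+e)/\|u+e\|=u+(I-uu^\top)e+O(\|e\|^2)$, valid for unit $u$ and $\|e\|\le1/2$.
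\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:init}}

\begin{proof}[Proof of Proposition~\ref{pr:init}]
Let $\zeta(\sE)\le\eta\mu$, where $\eta$ is a small constant. Write $U=U^{(a)}$, $V=[v_i]=U^{(b)}$ and $F=\Mat_a(\sE)U^{(-a)}$. With $M_0=U(\Lambda^2+\mu^2I)U^\top$, we have
\[
M:=S_a(\sX)+\mu^2I=M_0+U\Lambda F^\top+F\Lambda U^\top+S_a(\sE).
\]
Hence $\|M_0^{-1/2}(M-M_0)M_0^{-1/2}\|\le3\eta$, and $(1-4\eta)M_0^{-1}\preceq W^2\preceq(1+4\eta)M_0^{-1}$. In particular $\|W\|\le2/\mu$, and $A=[a_i]=WU\Lambda$ satisfies
\[
A^\top A=D+O(\eta),\qquad D=\Lambda^2(\Lambda^2+\mu^2I)^{-1}.
\]
Let $N_i=\sE\times_{l\ne a,b}u_i^{(l)}$, so that $\|WN_i\|\le2\eta$. Orthogonality in the modes other than $a,b$ gives
\[
\Psi=(A\odot A)(V\odot V)^\top+\sum_i\big(a_iv_i^\top\otimes WN_i+WN_i\otimes a_iv_i^\top\big)+(W\otimes W)\Phi_{ab}(\sE).
\]
The last term is $O(\eta)$. So is
\[
\sum_ia_iv_i^\top\otimes WN_i=(A\otimes I)\Big(\sum_ie_ie_i^\top\otimes WN_i\Big)(V\otimes I)^\top,
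\]
and likewise the other cross term. By \eqref{eq:schur}, $(A\odot A)^\top(A\odot A)=(A^\top A)*(A^\top A)=D^2+O(\eta)$. Thus
\[
\Psi^\top\Psi=H+O(\eta),\qquad H=\sum_iD_{ii}^2(v_i\otimes v_i)(v_i\otimes v_i)^\top .
\]
The matrix $H$ is feasible in step 2, because both constrained sums equal $VD^4V^\top$. Hence $Z=H+O(\eta)$.

Fix $j$ with $\lambda_j\ge\mu$, so that $D_{jj}^2\ge1/4$. Write $g=\xi\,v_j\otimes v_j+g'$, where $\xi\sim N(0,1)$ is independent of $g'$. By Jensen's inequality and \eqref{eq:tropp}, $\EE\|Z(g')\|\le\EE\|Z(g)\|\le t:=\sqrt{2\log2d}$. With probability at least $\frac12\PP(\xi\ge t/\eta)\ge(2d)^{-C}$, we have both $\|Z(g')\|\le2t$ and $\xi\ge t/\eta$. On this event $Z(g)/\xi=D_{jj}^2v_jv_j^\top+O(\eta)$. By Wedin's theorem, its leading left singular vector is within $c_0$ of $\pm v_j$. Independent repetition and a union bound over $j$ and $b$ finish the proof.
\end{proof}

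\begin{lemma}\label{lem:noise}
Under Assumption A, for all $h\ge C$,
\[
\PP\big(\zeta(\sE)>hd^{p/4}\ \text{ or }\ \eps_1>h\sqrt d\big)\le Ch^{-\alpha}d^{1-\alpha/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:heavy}]
Apply Lemma~\ref{lem:noise} with $h=C_1$ so large that $Ch^{-\alpha}\le1/2$. Then take $C_2$ large, and apply Propositions~\ref{pr:init} and~\ref{pr:defl}.
\end{proof}

\subsection{Proof of the Result in Section~\ref{sec:main}}

Since $\tau_1\ge\sX^0(u_1)\sim N(\lambda_1,4)$, we have $\tau_1\ge\lambda_1/2$ except with probability $e^{-\lambda_1^2/32}$. We condition on such an $\sX^0$. The constants $C,c$ do not depend on $K$. Every executed stage has $\tau_s\ge K$, so for large $K$ a fixed positive power of $\tau_s$ absorbs any constant. We omit the mode in statements that hold in every mode. Set
\[
\rho_t^2=\sum_{i=1}^d\max(\lambda_i,\tau_t)^{-2},\qquad \theta_t=\tau_t^{0.01}\rho_t,\qquad \Theta_s=\sum_{t\le s}\theta_t .
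\]
Note that $\rho_t$ is nondecreasing in $t$. For $\tau_t\ge K$, define $t^+$ by $\sqrt{\tau_t}\le\tau_{t^+}<2\sqrt{\tau_t}$, and let $R_t=\{i:\lambda_i<\tau_{t^+}\}$.

The \emph{history} before stage $s$ records the pairs $(\hat\lambda_i,\hat u_i)$ kept at each earlier stage, up to admissible signs and the order within a stage. We call it \emph{good} if these pairs can be labelled by disjoint sets $J_t$, $t<s$, such that the following hold, where $N_t=[d]\setminus\bigcup_{t'<t}J_{t'}$.
\begin{enumerate}
\item[H1.] $\{i\in N_t:\lambda_i\ge\tau_t\}\subseteq J_t\subseteq\{i\in N_t:\lambda_i\ge\tau_t/2\}$.
\item[H2.] $\|\hat U_t-P_tU_{J_t}\|\le\theta_t$, and $|\hat\lambda_i/\lambda_i-1|\le\theta_t$ for $i\in J_t$.
\item[H3.] If $|R_t|\le\tau_t^{2/3}$, then $\|U_{R_t}^\top(\hat u_i-P_tu_i)\|\le\tau_t^{-1/2}$ for $i\in J_t$.
\end{enumerate}
Then $m_t=|N_t|$, and $\lambda_i\le2\tau_t$ for $i\in N_t$, for all $t\le s$. Condition H3 says that the error in a strong component does not concentrate on the much weaker ones.

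In the next four lemmas we fix a nonrandom good history after which stage $s$ is executed. The first shows that the restricted signal is almost odeco.

\begin{lemma}\label{lem:restrict}
We have $1\le\sqrt{m_s}\le2\tau_s\rho_s$, $\rho_s\le\tau_s^{-1/3}$, and
\[
\|(I-P_s)U_{N_s}\|\le\Theta_s\le\min\big(\tau_s^{-0.32},\ \tau_s^{-0.15}\rho_s^{1/2}\big).
\]
The polar factor $V=[v_i]_{i\in N_s}$ of $P_sU_{N_s}$ satisfies $\|V-P_sU_{N_s}\|\le\Theta_s^2$, and
\[
\sT\times_1P_s^{(1)}\cdots\times_pP_s^{(p)}=\sum_{i\in N_s}\lambda_i\,v_i^{(1)}\circ\dots\circ v_i^{(p)}+\sB,\qquad \|\sB\|_\star\le\tau_s^{0.8}\rho_s .
\]
\end{lemma}

\begin{lemma}\label{lem:local}
Let $I\subseteq N_s$. Let $A,A'$ be tuples of matrices with unit columns in the ranges of $P_s$, both within $\delta\le1$ of $V_I$. Then $F_q(A)=P_s^{(q)}\Mat_q(\sT)A^{(-q)}$ and $\Lambda_I=\diag(\lambda_i)_{i\in I}$ satisfy
\[
\|F_q(A)-V_I^{(q)}\Lambda_I\|\le C(\tau_s\delta^2+\|\sB\|_\star),\qquad
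\|F_q(A)-F_q(A')\|\le C(\tau_s\delta+\|\sB\|_\star)\|A-A'\|.
\]
\end{lemma}

Let $I^*=\{i\in N_s:\lambda_i\ge\tau_s/2\}$. We say that the search \emph{succeeds} if its output, up to order and admissible signs, satisfies $\|A-V_I\|\le K^{-1/4}$ for some $I$ with $I^*\subseteq I\subseteq\{i\in N_s:\lambda_i\ge\tau_s/4\}$.

\begin{lemma}\label{lem:search}
The search succeeds with probability at least $1-C\tau_s^{-2}$.
\end{lemma}

Define an \emph{oracle stage} by skipping the search and starting step 2 from $V_{I^*}$. The oracle knows $\sT$ and samples \eqref{eq:query} directly. It does not use $\sX^1$.

\begin{lemma}\label{lem:forget}
An oracle stage produces a good history with probability at least $1-C\tau_s^{-2}$. Given any successful search output, the law of the history produced by the actual stage is within $C\tau_s^{-2}$ of the oracle's law in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
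\emph{Step 1: the history is good.} Let $s^*$ be the first index with $\tau_{s^*}\le\lambda_k$, so that $\tau_{s^*}\ge\lambda_k/2$. Let $\omega$ consist of $\sX^1$ and the internal randomness of all searches. Given $\omega$, the actual histories form a Markov chain, because each stage uses new copies in step 2.

Consider a second chain made of oracle stages. It obeys the same stopping rule, and it also stops if its history is not good. Given $\omega$, run both chains together, coupling each pair of transitions maximally for as long as they agree. The transition law of the oracle chain does not involve $\omega$, so the oracle chain is independent of $\omega$.

Lemma~\ref{lem:search} therefore applies conditionally on the oracle's history. That is, the probability that the oracle executes stage $s$ and the search would fail at its history is at most $C\tau_s^{-2}$. Add the two error probabilities of Lemma~\ref{lem:forget}, and sum over $s\le s^*$. Except with probability
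\[
e^{-\lambda_1^2/32}+C\sum_{s\le s^*}\tau_s^{-2}\le C\lambda_k^{-2}\le\lambda_k^{-3/2},
\]
the two chains agree and remain good through all executed stages up to $s^*$.

On this event, suppose that the algorithm reaches some $s\le s^*$ with $j=\min N_s\le k$. Then $m_s\le d-j+1$, and \eqref{eq:profile} gives $\tau_s\ge\lambda_j/2\ge Km_s^{p/4}$. So stage $s$ is executed. By H1, the set $J$ of indices kept up to stage $s^*$ has the stated inclusions.

\emph{Step 2: the bias of the correction.} Condition on the history, and fix a mode and an index $j\le k$ with $j\in J_s$. We have $z_i=\bar z_i+2g_i/\hat\lambda_i$, where $\bar z_i=\sT_q(\hat u_i)/\hat\lambda_i$. The $g_i$ are independent standard Gaussian vectors, because $\sX^3$ is unused and the $\hat u_i$ are orthonormal in each mode.

For $t\le s$ put $\bar Z_t=[\bar z_i]_{i\in J_t}$ and $D_t=\diag(\lambda_i/\hat\lambda_i)_{i\in J_t}=I+O(\theta_t)$. Apply Lemmas~\ref{lem:restrict} and~\ref{lem:local} at stage $t$, with $A=\hat U_t$ and $\delta=\theta_t+\Theta_t^2\le2\Theta_t$. Since $\Theta_t^2\le\tau_t^{-0.3}\rho_t$, they give
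\begin{equation}\label{eq:zbar}
P_t\bar Z_t=P_tU_{J_t}D_t+O(\tau_t^{-0.2}\rho_t),\qquad \|\hat U_t-U_{J_t}\|\le2\Theta_t .
\end{equation}
For $t<s$ we have $P_t\hat u_j=\hat u_j$ and $\hat U_t^\top\hat u_j=0$, so $\|U_{J_t}^\top\hat u_j\|\le\theta_t$ by H2. Hence $\bar Z_t^\top\hat u_j=U_{J_t}^\top\hat u_j+O(\tau_t^{-0.2}\rho_t)$.

Let $\bar Z_<$, $\hat U_<$ and $U_<$ collect the columns from all stages $t<s$. Summing geometric series gives
\[
\bar Z_<^\top\hat u_j=U_<^\top\hat u_j+O(\rho_s),\qquad \|\hat U_<-U_<\|+\|\hat u_j-u_j\|\le C\rho_s^{1/2}.
\]
Because $\hat U_<^\top\hat u_j=U_<^\top u_j=0$,
\[
U_<^\top\hat u_j+\hat U_<^\top u_j=-(\hat U_<-U_<)^\top(\hat u_j-u_j)=O(\rho_s).
\]
Thus $-\hat U_<\bar Z_<^\top\hat u_j=(I-P_s)u_j+O(\rho_s)$. By \eqref{eq:zbar} with $t=s$, the mean of the vector defining $\tilde u_j$ is
\[
\frac{\lambda_j}{\hat\lambda_j}P_su_j+(I-P_s)u_j+O(\rho_s)=\frac{\lambda_j}{\hat\lambda_j}u_j+O(\theta_s\Theta_s+\rho_s)=\frac{\lambda_j}{\hat\lambda_j}u_j+O(\rho_s).
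\]

\emph{Step 3: the fluctuation.} That vector is Gaussian with covariance
\[
4\hat\lambda_j^{-2}P_s+4\sum_{i\notin N_s}\hat\lambda_i^{-2}\hat u_i\hat u_i^\top .
\]
This matrix has trace at most $C\rho_s^2$ and norm at most $C\lambda_j^{-2}$. Put $n_j=d-j+1$. Except with probability $e^{-2p(n_j+h^2)}$, the fluctuation has norm at most $C\rho_s+C(\sqrt{n_j}+h)/\lambda_j$. The sum of these probabilities over all modes and all $j\le k$ is at most $e^{-h^2-n_k}$. Finally, $\sqrt{n_j}/\lambda_j\le\varrho_j$, and $\rho_s\le2\varrho_j$ because $\tau_s\ge\lambda_j/2$. Since $\lambda_j/\hat\lambda_j\ge1/2$, the bound on the angle follows.
\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Put $w_i=1/\max(\lambda_i,\lambda_j)$, $a=c_1\min(1,1/\varrho_j)$ and $s_i=aw_i$, where $c_1$ is small. Since $w_j=w_d$, we have $a^2\varrho_j^2/2\le\sum_{i\ne j}s_i^2\le c_1^2$. For signs $(\xi_i)_{i\ne j}$, let $G_i$ be the rotation of the plane of $e_i,e_j$ that sends $e_j$ to $(1-s_i^2)^{1/2}e_j+\xi_is_ie_i$. Set $G_j=I$ and $U^{(1)}=G_1G_2\cdots G_d$.

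For $l\ne j$, column $l$ of $U^{(1)}$ is $(1-s_l^2)^{1/2}e_l-\xi_ls_lG_1\cdots G_{l-1}e_j$. For $i\ne j$, coordinate $i$ of column $j$ is
\[
\xi_is_i',\qquad\text{where } s_i'=s_i\prod_{l>i,\,l\ne j}(1-s_l^2)^{1/2}\ge s_i/2 .
\]
In particular $\|U^{(1)}-I\|_{\rm F}\le Cc_1\le1/4$.

Changing $\xi_i$ moves columns $i$ and $j$ by at most $2s_i$. It moves any other column $l>i$ by at most $2s_is_l$, and leaves the rest fixed. As $w_l$ is nondecreasing in $l$, the squared Frobenius change in $\sT$ is at most
\[
8a^2+4a^4w_i^2(d-i)\le8a^2+4a^4\varrho_j^2\le12c_1^2 .
\]
So neighboring sign vectors give laws within $1/2$ in total variation. For uniformly random signs, any estimator of $\xi_i$ then errs with probability at least $1/4$. This gives Assouad's bound $\EE\|\hat u-u_j^{(1)}\|^2\ge\frac14\sum_{i\ne j}s_i'^2\ge c\min(1,\varrho_j^2)$.

We may take $\hat u$ to be a unit vector with $\langle\hat u,e_j\rangle\ge0$. Since $u_j^{(1)}$ is within $1/4$ of $e_j$, we then have $\|\hat u-u_j^{(1)}\|\le C\sin\angle(\hat u,u_j^{(1)})$.
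\end{proof}

For Theorem~\ref{th:lowdeg} we need cumulants of Haar matrices. For pairings $\pi,\pi'$ of a set $S$ of size $2n$, let $g_z(\pi,\pi')=z^{n-|\pi\vee\pi'|}$. Here $\vee$ is the join of partitions and $|\cdot|$ counts blocks. Let $w_z$ be the inverse of the matrix $g_z$. The Weingarten formula \cite{CS} states that the columns of a Haar matrix in $O(m)$, $m\ge n$, satisfy
\begin{equation}\label{eq:wg}
\EE\bigotimes_{l\in S}u_{i_l}=m^{-n}\sum_{\pi,\pi'}w_{1/m}(\pi,\pi')\,\Delta_\pi\,\mathbf 1\{l\mapsto i_l\text{ is constant on each pair of }\pi'\}.
\end{equation}
Here $\Delta_\pi$ is the tensor product of identity matrices along the pairs of $\pi$, so $\|\Delta_\pi\|_{\rm F}=m^{n/2}$. Define the connected parts $c_z$ recursively by
\begin{equation}\label{eq:conn}
w_z(\pi,\pi')=\sum_{P\ge\pi\vee\pi'}\ \prod_{B\in P}c_z(\pi|_B,\pi'|_B).
\end{equation}
Estimates of such quantities for fixed $n$ are classical; see \cite{CS}. We need one that is uniform in $n$.

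\begin{lemma}\label{lem:wg}
If $2n\le N$ and $N^2\le m$, then $|c_{1/m}(\pi,\pi')|\le N^{4n}m^{1-n}$ for all pairings $\pi,\pi'$ of a set of size $2n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lowdeg}]
Condition on $u_1,\dots,u_{k-1}$. The restriction of $\sX$ to their orthogonal complements follows the same model in dimension $m$, with weights $\lambda_k,\dots,\lambda_d$. The rest of $\sX$ is independent of this restriction and of $\sS_I$. Averaging $f$ over that rest increases neither its degree nor its risk. We may therefore work in dimension $m$.

Fact 1.1, Theorem 2.2 and Section 2.5 of \cite{SW} give the following for a random signal in standard Gaussian noise. Any degree $D$ estimator of a scalar $x$ has risk at least $\EE x^2-\sum_{|\beta|\le D}\kappa_\beta^2/\beta!$, where $\kappa_\beta$ is the joint cumulant of $x$ and the multiset $\beta$ of signal entries. If $x$ is not a function of the signal, apply this to its conditional mean, which has the same $\kappa_\beta$. Summing over the entries of $\sS_I$ gives
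\begin{equation}\label{eq:sw}
\EE\|f-\sS_I\|_{\rm F}^2\ge|I|-\sum_{N=1}^{D+1}\|\mathscr K_N\|_{\rm F}^2,
\end{equation}
where $\mathscr K_N$ is the joint cumulant tensor of the $N$ tensors $\sS_I,\sT,\dots,\sT$. It vanishes for odd $N$ by symmetry. Let $N=2n$.

Put $a_{1i}=\mathbf 1\{i\in I\}$ and $a_{li}=\lambda_i$ for $2\le l\le N$. Apply \eqref{eq:wg} and \eqref{eq:conn} in each mode. The joint moment of the $N$ tensors becomes a sum, over $\pi_q,\pi_q'$ and $P_q\ge\pi_q\vee\pi_q'$ for $q\le p$, of the terms
\[
m^{-pn}\Big(\bigotimes_q\Delta_{\pi_q}\Big)\prod_q\prod_{B\in P_q}c_{1/m}(\pi_q|_B,\pi_q'|_B)\prod_{B'\in\bigvee_q\pi_q'}\Big(\sum_{i\ge k}\prod_{l\in B'}a_{li}\Big).
\]
The same formula holds for every subcollection of the tensors, and each term factors over the blocks of $\bigvee_qP_q$. By uniqueness in the moment--cumulant relation, $\mathscr K_N$ is the sum of the terms for which $\bigvee_qP_q$ has one block.

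In such a term let $b=|\bigvee_q\pi_q'|$. The last product is at most $|I|m^{b-1}\lambda_k^{N-1}$. Passing from $\pi_q'$ to $P_q$ takes $n-|P_q|$ merges, and all these merges together connect $b$ blocks. Hence $\sum_q(n-|P_q|)\ge b-1$. By Lemma~\ref{lem:wg}, the product of the $c_{1/m}$ is at most $N^{2pN}m^{1-b}$ in absolute value. There are at most $N^{3pn}$ terms, so
\[
\|\mathscr K_N\|_{\rm F}\le|I|\,\lambda_k^{N-1}N^{4pN}m^{-pN/4}.
\]
Since $N\le2(N-1)$, the sum in \eqref{eq:sw} is at most
\[
|I|^2m^{-p/2}\sum_{\ell\ge1}\big(\lambda_k^2(D+1)^{16p}m^{-p/2}\big)^\ell\le|I|^2m^{-p/2}\le|I|\,m^{1-p/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Besides Rosenthal's inequality, we use the following known results.
\begin{enumerate}
\item[(a)] If $E$ has $N$ rows and entries as in Assumption A, and $V$ is a fixed matrix with $N$ columns, then $\EE\|EV\|\le C\sqrt N\|V\|$. Also, $\EE\|E\|$ is at most $C$ times the square root of the larger dimension of $E$ \cite{V11}.
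\item[(b)] Let $Y_k$ be independent centered matrices, $Z=\|\sum_kY_k\|$ and $v=\sup_{\|x\|=\|y\|=1}\sum_k\EE(x^\top Y_ky)^2$. For $s\ge1$ put $M_s=\EE\max_k\|Y_k\|^s$. Then $\EE Z^s\le C_s((\EE Z)^s+M_s)$ \cite[Theorem 6.20]{LT}, and $\PP(Z\ge2\EE Z+t)\le e^{-t^2/3v}+C_sM_st^{-s}$ \cite[Theorem 2]{Ada}.
\item[(c)] For independent centered $\xi_e$, an independent copy $\xi'$ and matrices $M_{ef}$, we have $\EE\|\sum_{e\ne f}\xi_e\xi_fM_{ef}\|\le4\EE\|\sum_{e,f}\xi_e\xi_f'M_{ef}\|$ \cite[Section 6.1]{V18}.
\item[(d)] Let $F$ be $N\times N$ with independent $N(0,s_{ab})$ entries, and let $\ell=\lceil\log2N\rceil$. By \cite[Theorem 3.1]{BvH} and Gaussian concentration, $(\EE\|F\|^{2\ell})^{1/\ell}\le C(\max_a\sum_bs_{ab}+\max_b\sum_as_{ab}+\ell\max_{a,b}s_{ab})$.
\end{enumerate}
If $V$ has orthonormal columns, (a) and (b) give
\begin{equation}\label{eq:mom}
\EE\|EV\|^\alpha\le C(N^{\alpha/2}+N\|V\|_{\rm F}^2)\le CN^{\alpha/2}.
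\end{equation}
By Markov's inequality, this handles the term $\Mat_a(\sE)U^{(-a)}$. Next, $\sE_q(u_j)$ has independent standardized entries with bounded $\alpha$th moments. So $\EE|\|\sE_q(u_j)\|^2-d|^{\alpha/2}\le Cd^{\alpha/4}$, and a union bound handles $\eps_1$.

\emph{The matrices $S_a$.} Let $E=\Mat_a(\sE)$ have columns $x_1,\dots,x_n$, where $n=d^{p-1}\ge d^2$. The diagonal of $S_a(\sE)$ has expected Frobenius norm at most $C\sqrt{dn}$. By (c) and (a), the rest has expected norm at most $4\EE\|EE'^\top\|\le C\sqrt{dn}$, where $E'$ is an independent copy.

Apply (b) to $Y_k=x_kx_k^\top-I$, with $s=\alpha/2$ and $t=h^2\sqrt{dn}/2$. A quadratic form in the entries of $\sE$ has variance at most $C$ times the squared Frobenius norm of its coefficients, so $v\le Cn$. Also $M_s\le C(d^s+nd^{s/2})$. Hence $\PP(\|S_a(\sE)\|>h^2d^{p/2})\le Ch^{-\alpha}d^{1-\alpha/4}$.

\emph{The matrices $\Phi_{ab}$.} Let $E_1,\dots,E_n$ be $N\times N$ matrices whose entries together satisfy Assumption A, with $d\le N\le d^p$ and $n\ge d$. Put $Y_k=E_k\otimes E_k-\EE(E_k\otimes E_k)$. We claim that
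\begin{equation}\label{eq:lift}
\PP\Big(\Big\|\sum_kY_k\Big\|>h^2N\sqrt n\Big)\le Ch^{-\alpha}d^{1-\alpha/4}.
\end{equation}
The entries of $\sum_kY_k$ that involve squares have expected Frobenius norm at most $CN\sqrt n$. By (c) and Gaussian symmetrization, the rest has expected norm at most $C\EE\|M\|$, where
\[
M=\sum_k\Gamma_k\otimes E_k',\qquad \Gamma_k=G_k*E_k,
\]
and the $G_k$ are independent standard Gaussian matrices.

Condition on all $E_k$ and $E_k'$. Put $b_k=\|E_k'\|$ and $F=\sum_kb_k\Gamma_k$. We use a trace comparison in the style of \cite{Pis}. Every $\EE\operatorname{tr}(\Gamma_{k_1}\Gamma_{k_2}^\top\cdots\Gamma_{k_{2\ell}}^\top)$ is nonnegative, while $|\operatorname{tr}(E'_{k_1}E'^\top_{k_2}\cdots E'^\top_{k_{2\ell}})|\le N\prod_ib_{k_i}$. Therefore
\[
\EE\operatorname{tr}(MM^\top)^\ell\le N\,\EE\operatorname{tr}(FF^\top)^\ell\le N^2\EE\|F\|^{2\ell}.
\]
Apply (d) with $s_{ab}=\sum_kb_k^2(E_k)_{ab}^2$. Then average over the $E_k$, bounding the expectation of each maximum by the common mean plus the square root of the sum of the variances. Finally average over the $E_k'$, using \eqref{eq:mom}. This yields
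\[
(\EE\|M\|)^2\le C\,\EE\Big[N\sum_kb_k^2+N\ell\Big(\sum_kb_k^4\Big)^{1/2}\Big]\le CN^2(n+\ell\sqrt n)\le CN^2n .
\]
In (b) with $s=\alpha/2$, we have $v\le Cn$ as before, and $M_s\le CnN^s$ by \eqref{eq:mom}. Taking $t=h^2N\sqrt n/2$ proves \eqref{eq:lift}. The case $(N,n)=(d,d^{p-2})$ bounds $\Phi_{ab}(\sE)$.

\emph{The spectral norm.} Group the modes to view $\sE$ as an $N\times N\times n$ array, with $(N,n)=(d^{(p-1)/2},d)$ for odd $p$ and $(d^{p/2-1},d^2)$ for even $p$. By Cauchy--Schwarz,
\[
\|\sE\|^2\le\sup_{\|x\|=\|y\|=1}\sum_k(x^\top E_ky)^2\le n+\Big\|\sum_kY_k\Big\|.
\]
Here $n\le N\sqrt n=d^{p/2}$, so \eqref{eq:lift} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
The first inequality holds because $\lambda_i\le2\tau_s$ on $N_s$. The stopping rule gives $m_t\le(\tau_t/K)^{4/3}$ for $t\le s$. By H1, $\rho_s^2\le4\sum_{t\le s}m_t/\tau_t^2\le\tau_s^{-2/3}$, and the same holds at earlier stages. Thus $\theta_t\le\tau_t^{0.01-1/3}$ and $\theta_t\le\tau_t^{0.01-1/6}\rho_s^{1/2}$. Summing over $t$ proves the bounds on $\Theta_s$.

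For $t<s$, H2 and $P_s\hat U_t=0$ give $\|P_sU_{J_t}\|\le\theta_t$. The ranges of $P_s$ and $U_{N_s}$ have equal dimension, so $\|(I-P_s)U_{N_s}\|=\|P_sU_{[d]\setminus N_s}\|\le\Theta_s$. The singular values of $P_sU_{N_s}$ therefore lie in $[1-\Theta_s^2,1]$, which proves the bound on $V$.

By \eqref{eq:schur}, replacing $P_sU_{N_s}$ by $V$ in all modes contributes at most $2p\tau_s\Theta_s^2\le2p\tau_s^{0.7}\rho_s$ to $\|\sB\|_\star$. It remains to bound
\[
\sB_t=\sum_{i\in J_t}\lambda_i\,P_s^{(1)}u_i^{(1)}\circ\dots\circ P_s^{(p)}u_i^{(p)},\qquad t<s.
\]

\emph{Case 1: $\tau_t\le\tau_s^2$.} By \eqref{eq:schur}, $\|\sB_t\|_\star\le2\tau_t\theta_t^3\le2\tau_t^{0.37}\rho_s$. These terms sum to at most $C\tau_s^{0.74}\rho_s$.

\emph{Case 2: $\tau_t>\tau_s^2$.} Now $t^+<s$. By H1, $R_t\subseteq N_{t^+}$, so $|R_t|\le m_{t^+}\le\tau_t^{2/3}$ and H3 applies. Also by H1, every index outside $R_t$ was kept at or before stage $t^+$. Hence $\|P_sU_{[d]\setminus R_t}\|\le\Theta_{t^+}\le\tau_t^{-0.16}$. For $i\in J_t$ we have $P_su_i=P_s(P_tu_i-\hat u_i)$. Splitting $P_tu_i-\hat u_i$ along $U_{R_t}$ and its complement gives
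\[
\|P_su_i\|\le\tau_t^{-1/2}+\tau_t^{-0.16}\theta_t\le2\tau_t^{-0.48}.
\]
Use this column bound for one factor of the Khatri--Rao product in \eqref{eq:schur}. We get $\|\sB_t\|_\star\le4\tau_t\theta_t^2\tau_t^{-0.48}\le4\tau_t^{-0.12}$. These terms sum to at most $C\tau_s^{-0.24}\le C\tau_s^{0.76}\rho_s$.

The three contributions together are at most $\tau_s^{0.8}\rho_s$.
\end{proof}

In the next three proofs we drop the subscript $s$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Lemma~\ref{lem:restrict}, $F_q(A)=V^{(q)}\Lambda_NH+\Mat_q(\sB)A^{(-q)}$, where $H$ is the entrywise product of the matrices $V^{(l)\top}A^{(l)}$, $l\ne q$. By \eqref{eq:schur}, the second term has norm and Lipschitz constant at most $C\|\sB\|_\star$.

Write $V^{(l)\top}A^{(l)}=Q+D_l$, where $Q$ is the matrix of the inclusion of $I$ in $N$. Then $\|D_l\|\le\delta$. Since the columns are unit vectors, $(D_l)_{ii}=-\frac12\|a_i^{(l)}-v_i^{(l)}\|^2$. This entry has size at most $\delta^2$, and changes by at most $\delta\|A-A'\|$ when $A$ is replaced by $A'$.

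Now expand $H$. The term containing only $Q$ equals $Q$. Each mixed term is supported on the entries $(i,i)$ and contains a factor $(D_l)_{ii}$. The remaining term is an entrywise product of $p-1\ge2$ matrices $D_l$. By \eqref{eq:schur}, $H-Q$ has norm at most $C\delta^2$ and Lipschitz constant at most $C\delta$. Since $\|\Lambda_N\|\le2\tau$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
The history is fixed, so the searched tensor is the odeco tensor with weights $\lambda_i/2$ and components $v_i$, plus $\sE'=\sB/2+\sG$. Here $\sG$ is standard Gaussian in dimension $m$, $\sqrt m\le(\tau/K)^{2/3}$, and $\|\sB\|_\star\le\tau^{0.47}$. Each event below fails with probability at most $C\tau^{-2}$.

By Gaussian concentration,
\begin{equation}\label{eq:small}
\max\big(\|\sE'\|,\ \|\Mat_q(\sE')V^{(-q)}\|\big)\le\tau^{0.47}+C\sqrt m+\sqrt\tau\le\tau^{2/3}.
\end{equation}
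For a small constant $c$, Lemma~\ref{lem:noise} with $\alpha=2p+4$ and $h=c\tau m^{-p/4}\ge cK$ gives $\zeta(\sG)\le c\tau$. Its failure probability is at most $Ch^{-2}m^{-p/2}\le C\tau^{-2}$.

Each of $S_a(\sE')-S_a(\sG)$ and $\Phi_{ab}(\sE')-\Phi_{ab}(\sG)$ consists of a term quadratic in $\sB$ and two cross terms. The quadratic terms have norm at most $\|\sB\|_\star^2$, because
\[
\Big\|\sum_kB_k\otimes B_k\Big\|^2\le\Big\|\sum_kB_kB_k^\top\Big\|\Big\|\sum_kB_k^\top B_k\Big\|\le\|\sB\|_\star^4 .
\]
The cross terms have the form $\Mat_a(\sB)\Mat_a(\sG)^\top$ or $\sum_kB_k\otimes G_k$. They satisfy \eqref{eq:tropp} with $v=m\|\sB\|_\star^2\le\tau^{2.3}$, and so have norm at most $\tau^{3/2}$. Hence $\zeta(\sE')\le2c\tau$.

Propositions~\ref{pr:init} and~\ref{pr:defl} now apply and give the required inclusions for $I$. By \eqref{eq:small}, the first order terms in Proposition~\ref{pr:defl} form the matrix
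\[
2\big(\Mat_q(\sE')V_I^{(-q)}-V_I^{(q)}\diag(\sE'(v_i))\big)\Lambda_I^{-1}=O(\tau^{-1/3}).
\]
Each column of the remainder is $O(\tau^{-2/3})$. Therefore $\|A-V_I\|\le C\tau^{-1/3}+C\sqrt m\,\tau^{-2/3}\le K^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forget}]
Steps 2 and 3 commute in law with reordering and admissible sign changes, so we may assume that $\|A-V_I\|\le K^{-1/4}$. Run step 2 from $A$ and from $V_I$ with the same Gaussian matrices. Except with probability $pLe^{-\sigma^2/2}\le\tau^{-2}$, all these matrices satisfy
\begin{equation}\label{eq:G}
\sigma\|PG\|\le\sigma(2\sqrt m+\sigma)\le6\sigma^2\tau\rho .
\end{equation}

\emph{Contraction.} Within distance $\tau/8$ of $V_I\Lambda_I$, column norms are at least $\tau/8$ and the operator norm is at most $3\tau$. Column normalization is therefore $(C/\tau)$-Lipschitz there in operator norm. By Lemma~\ref{lem:local} and \eqref{eq:G}, the distance $\delta_l$ of either chain from $V_I$ after $l$ steps satisfies, inductively,
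\[
\delta_{l+1}\le C\delta_l^2+C\sigma^2\rho\le\delta_l/2+C\sigma^2\rho\le K^{-1/4}.
\]
In particular, the condition $\Gamma\preceq2I$ for \eqref{eq:query} always holds. Since $2^{-L}\le\tau^{-4}$ and $\rho\ge1/(2\tau)$, the last step satisfies
\begin{equation}\label{eq:last}
\delta_{L-1}+\delta_L+\tau^{-1}\|Y-V_I\Lambda_I\|\le C\sigma^2\rho=C\theta/\sigma .
\end{equation}
By the second bound of Lemma~\ref{lem:local}, each step also at least halves the distance between the two chains.

\emph{Total variation.} Condition on the first $L-1$ steps, and suppose that they satisfy \eqref{eq:G}. The last tuples $Y$ of the two chains are Gaussian, with columns of covariance $\sigma^2P$. Their means lie in the ranges of $P$ and differ by at most $C\sqrt m\,\tau2^{-L}\le C\tau^{-2}$ in Frobenius norm. Their laws are thus within $C\tau^{-2}$ in total variation, and step 3 is a function of $Y$.

In the chain started at $V_I$, different columns evolve independently, and those in $I^*$ follow the oracle's law. By \eqref{eq:last}, those in $I\setminus I^*$ have $\hat\lambda_i<3\tau/4$ and are discarded. This proves the second assertion.

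\emph{The oracle's history is good.} Take $I=I^*$, and let $J$ be the kept set and $A_J=[a_i]$ the final normalized columns. Inequality \eqref{eq:last} gives H1 and the bound on $\hat\lambda_i$ in H2. It also gives $\hat U=A_JM$ with $M=(A_J^\top A_J)^{-1/2}=I+O(\theta/\sigma)$. Hence $\|\hat U-PU_J\|\le C\theta/\sigma+\Theta^2\le\theta$, which completes H2.

For H3, let $R=R_s$ and suppose that $|R|\le\tau^{2/3}$. We have $R\subseteq N\setminus J$, so
\[
\|U_R^\top V_J\|=\|(PU_R-V_R)^\top V_J\|\le\Theta^2 .
\]
For $i\in J$ it follows that $\|U_R^\top Pu_i\|\le2\Theta^2$ and $\|U_R^\top(\hat u_i-a_i)\|\le\|U_R^\top A_J\|\|M-I\|\le C\Theta^2$. Except with probability $\tau^{-2}$, all columns $g_i$ of the last Gaussian matrices satisfy $\|U_R^\top Pg_i\|\le2\tau^{1/3}$. By Lemma~\ref{lem:local}, $a_i$ is the normalization of
\[
\lambda_iv_i+O(\tau\theta^2+\|\sB\|_\star)+\sigma Pg_i,
\]
and this vector has norm at least $\tau/4$. Combining these bounds,
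\[
\|U_R^\top(\hat u_i-Pu_i)\|\le C(\Theta^2+\tau^{-0.2}\rho+\sigma\tau^{-2/3})\le C\tau^{-0.53}\le\tau^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wg}]
For complex $z$ with $|z|\le N^{-2}$, the matrix $g_z$ has unit diagonal, and its absolute row sums equal $\prod_{l=0}^{n-1}(1+2l|z|)\le e^{1/4}$. So $w_z$ is analytic on this disc, with entries bounded by $2$. M\"obius inversion of \eqref{eq:conn} expresses $c_z$ as a sum of at most $n^n$ terms, each bounded by $(n-1)!\,2^n$. Thus $c_z$ is analytic and $|c_z|\le N^{2n}$. By the Schwarz lemma, it suffices to show that $c_z$ vanishes to order at least $n-1$ at $z=0$.

We use induction on $n$, the case $n=1$ being trivial. Write $c_P$ for the product in \eqref{eq:conn}, and define
\[
h(\pi,\pi')=\sum_{\pi''}\ \sum_{P\ge\pi''\vee\pi',\ |\pi\vee P|=1}g_z(\pi,\pi'')\,c_P(\pi'',\pi').
\]
Insert \eqref{eq:conn} into $g_zw_z=I$, and group the terms by $Q=\pi\vee P$. Since $g_z$ factors over the blocks of $Q$,
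\[
\mathbf 1\{\pi=\pi'\}=\sum_{Q\ge\pi\vee\pi'}\ \prod_{B\in Q}h(\pi|_B,\pi'|_B).
\]
These equations determine $h$ uniquely. Their solution is $h=1$ for $n=1$ and $h=0$ for $n\ge2$.

For $n\ge2$, the terms of $h$ with $|P|=1$ sum to $(g_zc_z)(\pi,\pi')$. By induction, any other term vanishes to order at least $(n-|\pi\vee\pi''|)+(n-|P|)$. This is at least $n-1$, because $\pi\vee\pi''$ and $P$ together connect the $n$ pairs of $\pi''$. So $g_zc_z$ vanishes to order at least $n-1$. Multiplying by $w_z$ shows that $c_z$ does too.
\end{proof}

\end{document}
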